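# Sharp rates for ReLU neural network approximation to piecewise constant functions in the graph norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well ReLU neural networks (NNs) approximate a piecewise constant solution of an advection equation with a smooth curved interface in $\mathbb R^d$. The error is measured in the graph norm of the equation, and the weights are unrestricted. With one hidden layer of $n$ neurons, the best error has exact order $n^{-1/(2d)}$. With two hidden layers of $n_1\ge n_2\ge2$ neurons, it has exact order $(n_1n_2)^{-1/2}$ in every dimension. These are also the exact orders of convergence of the least-squares NN method, both in the graph norm and in $L^2$.

## 1. Introduction

Let $\Omega=(0,1)^d$, $d\ge2$, be divided by a smooth interface $\Gamma=\{\psi=0\}$. Let $\chi$ equal $1$ where $\psi>0$ and $0$ elsewhere. If a vector field $\beta$ is tangent to the level sets of $\psi$, then $\chi$ solves the advection problem
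$$Xu:=\beta\cdot\nabla u=0\ \text{ in }\Omega,\qquad u=\chi\ \text{ on the inflow boundary }\Gamma_- .$$
The least-squares NN (LSNN) method [1, 2] computes such solutions without knowing $\Gamma$. It minimizes
$$\mathcal L(v)=\|Xv\|^2+\int_{\Gamma_-}|\beta\cdot \mathbf n|\,(v-\chi)^2$$
over a set of NN functions, where $\|\cdot\|$ is the $L^2(\Omega)$ norm. Its accuracy is governed by the graph norm
$$\|w\|_\beta=\|w\|+\|Xw\|.$$

Most approximation results for $\chi$ concern $L^p$ norms. Petersen and Voigtlaender [11] obtained optimal numbers of weights for classes of smooth interfaces, and Safran and Shamir [13] separated one hidden layer from two for the indicator of a ball. Cai, Choi, and Liu [3] replaced $\Gamma$ by $n$ hyperplanes. In the convex case they used the function
$$1-\sigma\Big(1-\frac1\varepsilon\sum_{i=1}^n\sigma(a_i\cdot x-b_i)\Big),\tag{1.1}$$
whose error for the polyhedral interface is $O(\varepsilon^{1/p})$. They proposed their constructions as a guideline for differential equations with discontinuous solutions, and asked how many layers and neurons are needed. Their paper contains no lower bound.

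The graph-norm estimates in [1, 2] rest on interfaces made of flat pieces tangent to $\beta$. A curved interface behaves differently. Flat pieces cannot follow the characteristics, so sharpening the transition layer increases $\|Xv\|$. Recent work treats shock waves [5] and NN classes for $H(\mathrm{div})$ and $H(\mathrm{curl})$ [17], but we know of no sharp rate for the LSNN method with curved characteristics.

We therefore answer the questions of [3] in the norm that this application requires:

1. How much accuracy is lost by using only one hidden layer?
2. What accuracy do $n_1$ and $n_2$ neurons in two hidden layers provide?

Suppose that $\Gamma$ has one strictly convex point at which $\beta\ne0$. Theorem 3.3 gives the following orders for the number of neurons that is necessary and sufficient for graph-norm error $\epsilon$.

| Architecture | Neurons |
|---|---|
| One hidden layer | $\epsilon^{-2d}$ |
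| Two hidden layers, the second of fixed width at least 2 | $\epsilon^{-2}$ |
| Two hidden layers, best choice of widths | $\epsilon^{-1}$ |

Thus the second hidden layer removes the dimension from the exponent. Equal widths are optimal, and a narrow second layer as in (1.1) needs quadratically more neurons, even for a sphere.

Several ingredients come from elsewhere. The upper bounds use a reduction to ridge functions as in [12], random sampling as in [9], the second dyadic decomposition [14], and triangle waves as in [15, 16]. Counting linear pieces along a line also goes back to [15, 16]; here we count them along level curves of the network. The link between ridge approximation and lower bounds for quadrature is due to Oskolkov [10], and testing with sums of squares is classical in quadrature.

Section 2 fixes notation and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds, and Section 6 gives examples.

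## 2. Two- and three-layer ReLU neural network functions

Let $\sigma(t)=\max\{0,t\}$. The two-layer (one-hidden-layer) NN functions form the set
$$\mathcal M(n)=\Big\{c_0+\sum_{i=1}^nc_i\sigma(\ell_i):\ \ell_i\text{ affine}\Big\}.$$
The set $\mathcal M(n_1,n_2)$ of three-layer, or $d$–$n_1$–$n_2$–$1$, NN functions consists of all
$$c_0+\sum_{j=1}^{n_2}c_j\sigma(g_j),\qquad g_j\in\operatorname{span}\{1,\sigma(\ell_1),\dots,\sigma(\ell_{n_1})\}.$$
The zero sets of the nonconstant $\ell_i$ are the first-layer breaking hyperplanes. The *activation pattern* at a point records which $\ell_i$ and $g_j$ are positive. On the set with a given pattern $\pi$, the NN function equals an affine function $\ell_\pi$.

Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ may depend on the data $d,\beta,\psi$, but not on the widths or weights. We write $x=(x',x_d)$, $\langle t\rangle=(1+|t|^2)^{1/2}$, and $\hat f(\xi)=\int fe^{-ix\cdot\xi}dx$. An exponent $N$ may be any fixed large number.

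## 3. Main results

We make two assumptions.

- **(A1)** $\beta$ and $\psi$ are $C^\infty$ on $\mathbb R^d$, $X\psi=0$ in $\Omega$, and $\nabla\psi\ne0$ on $\Gamma\cap\bar\Omega$.
- **(A2)** At some $x^*\in\Gamma\cap\Omega$, the second fundamental form of $\Gamma$ is definite and $\beta(x^*)\ne0$.

Let $(\mathcal M,\epsilon)$ denote either of the pairs
$$\big(\mathcal M(n),\ n^{-1/(2d)}\big),\quad n\ge1,\qquad\qquad\big(\mathcal M(n_1,n_2),\ (n_1n_2)^{-1/2}\big),\quad n_1\ge n_2\ge2 .$$
Let $\mu$ be a fixed finite measure on $\bar\Omega$ that dominates Lebesgue measure and satisfies
$$\mu\{|\psi|\le t\}\lesssim t\qquad(t>0).\tag{3.1}$$
By (A1), Lebesgue measure itself qualifies. Put $\|w\|_*^2=\int w^2d\mu+\|Xw\|^2$.

**Lemma 3.1.** *Under (A1), there is $v\in\mathcal M$ with $\|v-\chi\|_*\lesssim\epsilon$.*

**Lemma 3.2.** *Under (A1) and (A2), every $v\in\mathcal M$ satisfies*
$$\|v-\chi\|\;\|v-\chi\|_\beta\gtrsim\epsilon^2 .$$

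These lemmas are proved in Sections 4 and 5.

**Theorem 3.3.** *Under (A1) and (A2), for $n\ge1$ and $n_1\ge n_2\ge2$,*
$$\inf_{v\in\mathcal M(n)}\|v-\chi\|_\beta\asymp n^{-1/(2d)},\qquad\inf_{v\in\mathcal M(n_1,n_2)}\|v-\chi\|_\beta\asymp(n_1n_2)^{-1/2}.$$

*Proof.* Combine the lemmas with $\|w\|\le\|w\|_\beta\lesssim\|w\|_*$. ∎

The table in Section 1 follows, since every three-layer NN function with $m$ neurons in total belongs to $\mathcal M(m,m)$.

**Theorem 3.4.** *Assume (A1) and (A2). Suppose that almost every point of $\Omega$ is reached from $\Gamma_-$ along a characteristic in uniformly bounded time, and that surface measure on $\Gamma_-$ satisfies (3.1). Then every $v\in\mathcal M$ with $\mathcal L(v)\le2\inf_{\mathcal M}\mathcal L$ satisfies*
$$\|v-\chi\|\asymp\|v-\chi\|_\beta\asymp\mathcal L(v)^{1/2}\asymp\epsilon .$$

*Proof.* Integration along characteristics gives $\|v-\chi\|_\beta^2\lesssim\mathcal L(v)$. Lemma 3.1, with surface measure on $\Gamma_-$ added to Lebesgue measure, gives $\mathcal L(v)\lesssim\epsilon^2$. Lemma 3.2 then gives $\|v-\chi\|\gtrsim\epsilon$. ∎

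**Remark 3.5.** The LSNN solution can be far from a best $L^2$ approximation. Section 4 also constructs functions in $\mathcal M(n)$ and $\mathcal M(n,2)$ with $L^2$ errors $O(n^{-1/(2d-2)})$ and $O(n^{-1})$, respectively. The first rate is familiar from ridgelet approximation of radial singularities [4]. By Theorem 3.4, the LSNN solutions in these sets have $L^2$ errors of order $n^{-1/(2d)}$ and $n^{-1/2}$.

## 4. Proof of Lemma 3.1

A *bump* is a function $G\in C^2(\mathbb R)$ supported in $[-1,1]$ with $|G''|\le1$. If $|H^{(i)}(t)|\le B\langle t\rangle^{-N}$ for $i\le2$, a partition of unity gives bumps $G_l$ with
$$H(t)=\sum_{l\in\mathbb Z}\alpha_lG_l(t-l),\qquad|\alpha_l|\lesssim B\langle l\rangle^{-N}.\tag{4.1}$$
The following lemma builds the last hidden layer in both constructions.

**Lemma 4.1.** *Let $f=\sum_j\alpha_jG_j(g_j)$, where the $G_j$ are bumps, the $g_j$ are Lipschitz, and $\sum|\alpha_j|<\infty$. Define the cost of this expansion by*
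$$\Sigma=\sum_ju_j^{2/3},\qquad u_j=|\alpha_j|\Big(\mu\{|g_j|\le1\}+\int_{\Omega\cap\{|g_j|\le1\}}|Xg_j|^2\Big)^{1/2}.$$
*For every integer $m\ge0$ there is a linear combination $\tilde f$ of at most $m$ functions $\sigma(g_j-b)$ such that $\|f-\tilde f\|_*\lesssim\Sigma^{3/2}/(m+1)$.*

*Proof.* We may assume $\Sigma<\infty$ and all $u_j>0$. For $m=0$, use $\|f\|_*\lesssim\sum u_j\le\Sigma^{3/2}$.

For $m\ge1$, put $m_j=mu_j^{2/3}/(12\Sigma)$. Take independent $U_j$, uniform in $(0,1)$, and define $\tilde G_j$, supported in $[-1,1]$, by
$$q_j=m_j^{-1}\lfloor m_jG_j'+U_j\rfloor,\qquad\tilde G_j'=q_j-\tfrac12\Big(\int q_j\Big)\mathbf 1_{[-1,1]}.$$
Then $\mathbb E\tilde G_j=G_j$ and $|\tilde G_j'-G_j'|\le2/m_j$.

The expected number of jumps of $q_j$ is at most $m_j\int|G_j''|\le2m_j$. The correction adds at most two jumps, and only when $q_j$ already has two. Hence $\tilde f=\sum\alpha_j\tilde G_j(g_j)$ uses at most $4\sum m_j=m/3$ ReLUs in expectation.

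The errors are independent and centered in a Hilbert space, so
$$\mathbb E\|f-\tilde f\|_*^2\lesssim\sum_ju_j^2/m_j^2\lesssim\Sigma^3/m^2.$$
Markov's inequality gives an outcome satisfying both bounds. ∎

Fix a smooth function $\Phi_0$ equal to $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$.

### 4.1. One hidden layer

For $k\ge1$, let $\chi_k=\Phi_0(k\psi)$. Then $X\chi_k=0$ and $\|\chi_k-\chi\|_*\lesssim k^{-1/2}$. We show that $\chi_k$ has an expansion with affine $g_j$ and cost
$$\Sigma\lesssim k^{(2d-1)/3}.\tag{4.2}$$
Lemma 4.1 then gives the error $O(k^{-1/2}+k^{d-1/2}/n)$. The choice $k=n^{1/d}$ proves Lemma 3.1 for $\mathcal M(n)$.

A function whose derivatives of each order are bounded independently of $k$ has cost $O(1)$, by its Fourier series. After a partition of unity, it therefore suffices to expand $\eta\chi_k$, where the cutoff $\eta$ is supported in a box in which $\Gamma$ is a graph $x_d=\gamma(x')$ and $\partial_d\psi\ne0$.

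The function $f(x',s)=(\eta\chi_k)(x',\gamma(x')+s)$ satisfies
$$\|\partial_s^i(s^j\partial_{x'}^\alpha f)\|_{L^1(ds)}\lesssim k^{\max(i-j-1,0)}.$$
Fourier inversion in $s$ gives
$$\eta\chi_k=\int e^{i\xi(x_d-\gamma(x'))}A(x',\xi)\,d\xi,\qquad|\partial_{x'}^\alpha\partial_\xi^jA|\lesssim\langle\xi\rangle^{-1-j}\langle\xi/k\rangle^{-N}.$$
The part with $|\xi|\lesssim1$ has cost $O(1)$. Split the rest smoothly into pieces $A_{\lambda,z}$ supported where $\lambda/2\le|\xi|\le2\lambda$ and $|x'-z|\lesssim\lambda^{-1/2}$. Here $\lambda=2,4,\dots$, and there are $O(\lambda^{(d-1)/2})$ centers $z$ for each $\lambda$.

For fixed $\xi$, expand $e^{-i\xi\gamma}A_{\lambda,z}$ in a Fourier series on a cube of side $2\pi C_0\lambda/|\xi|$. The constant $C_0$ is chosen so that this cube contains the support and $[0,1]^{d-1}$. The frequencies are $\xi\theta$ with $\theta\in(C_0\lambda)^{-1}\mathbb Z^{d-1}$, and this lattice does not depend on $\xi$. Thus the piece equals $\sum_\theta h_\theta(x_d+\theta\cdot x')$ on $\bar\Omega$, where
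$$h_\theta(t)=\iint\Big(\frac{|\xi|}{2\pi C_0\lambda}\Big)^{d-1}e^{i\xi(t-\gamma(y)-\theta\cdot y)}A_{\lambda,z}(y,\xi)\,dy\,d\xi .$$

Substitute $y=z+\lambda^{-1/2}Y$ and $\xi=\lambda\Xi$, and put
$$T=\lambda(t-\gamma(z)-\theta\cdot z),\qquad\Theta=\lambda^{1/2}(\theta+\nabla\gamma(z)).$$
The phase becomes $\Xi T-\Xi Y\cdot\Theta$ plus a function bounded in $C^\infty$. In the variables $(\Xi,\Xi Y)$, the integral is the Fourier transform of a smooth function with fixed compact support. Hence
$$|\partial_T^ih_\theta|\lesssim\lambda^{-(d-1)/2}\big(\langle\lambda/k\rangle\langle\Theta\rangle\langle T\rangle\big)^{-N}.$$

Take real parts and apply (4.1). The affine function $g=T-l$ satisfies $|Xg|\lesssim\lambda\langle\Theta\rangle$, and $\Omega\cap\{|g|\le1\}$ has volume at most $2/\lambda$. The corresponding term has
$$u\lesssim\lambda^{1-d/2}\big(\langle\lambda/k\rangle\langle\Theta\rangle\langle l\rangle\big)^{-N}.$$
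Since $\sum_{z,\theta}\langle\Theta\rangle^{-N}\lesssim\lambda^{d-1}$, we obtain
$$\Sigma\lesssim1+\sum_\lambda\lambda^{d-1+(2-d)/3}\langle\lambda/k\rangle^{-N}\lesssim k^{(2d-1)/3}.$$
This is (4.2). ∎

For the $L^2$ norm alone, $\lambda^{1-d/2}$ is repl by $\lambda^{-d/2}$, and the error is $O(k^{-1/2}+k^{d-3/2}/n)$. Taking $k=n^{1/(d-1)}$ gives the first bound in Remark 3.5.

### 4.2. Two hidden layers

The first layer will approximate $\psi$ and record the remainder as a quadratic form in triangle waves. The second layer will create the jump and compensate for that remainder.

Put $h=C_1/n_1$, with $C_1$ a large constant, and $\varepsilon=h/n_2$. We may assume $h\le1$. Since $n_2\le n_1$, we have $h^2\lesssim\varepsilon$. We must achieve the error $O(\varepsilon^{1/2})$.

#### 4.2.1. The first layer

For $\delta\le1$, let $I$ be piecewise linear interpolation on $\delta\mathbb Z$. Let $S$ be the triangle wave with $S(j\delta)=j\bmod2$, and let $T=I(S\cos)$. On a grid interval $[t_0,t_0+\delta]$, we have
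$$\delta^2S(1-S)=(t-t_0)(t_0+\delta-t),\qquad T=S\cos t_*,$$
where $t_*$ is the endpoint with $S=1$. Taylor's formula gives
$$\big\|\cos-I\cos-\tfrac12\delta^2(1-S)T\big\|_{W^{1,\infty}}\lesssim\delta^2.\tag{4.3}$$

On $\bar\Omega$, write $\psi=a_0+\sum_{\nu\in\mathbb Z^d\setminus\{0\}}a_\nu\cos(\nu\cdot x+b_\nu)$ with rapidly decreasing $a_\nu$. Keep the terms with $\delta_\nu:=h|\nu|^{d+2}\le1$. The others sum to $O(h^2)$ in $W^{1,\infty}$.

As first-layer breaking hyperplanes, take those of the form $\nu\cdot x+b_\nu\in\delta_\nu\mathbb Z$ that meet $\bar\Omega$, and add the neurons $\sigma(x_i)=x_i$. The number of neurons is $O(h^{-1}\sum|\nu|^{-d-1})$, which is at most $n_1$ for large $C_1$. Let $\mathcal V$ be their span together with the constants.

Applying (4.3) to each kept term gives $Q\in\mathcal V$, a vector $Z$ with entries in $\mathcal V$, and the quadratic form
$$R(Z)=\tfrac12\sum_\nu a_\nu|\nu|^{2d+4}Z_{\nu,1}Z_{\nu,2}.$$
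With $\tilde\psi=Q+h^2R(Z)$, they satisfy
$$\|\tilde\psi-\psi\|_{W^{1,\infty}}\lesssim h^2,\quad|Q-\psi|\lesssim h^2,\quad|XQ|\lesssim h,\quad|Z_{\nu,i}|\le1,\quad|\nabla Z_{\nu,i}|\le h^{-1}.\tag{4.4}$$
In particular, $\sigma(Q/h^2)-\sigma(Q/h^2-1)$ has $L^2$ error $O(h)$, which is the second bound in Remark 3.5.

#### 4.2.2. The second layer

Choose $\Phi$ with $\Phi(-\infty)=0$ such that $\widehat{\Phi'}$ is real, even, smooth, supported in $[-4,4]$, and equal to $1$ on $[-2,2]$. By (4.4), both $\Phi(\tilde\psi/\varepsilon)-\chi$ and $X\Phi(\tilde\psi/\varepsilon)$ are $O(\langle\psi/\varepsilon\rangle^{-2})$. Hence
$$\|\Phi(\tilde\psi/\varepsilon)-\chi\|_*\lesssim\varepsilon^{1/2}.$$

The function $\varphi(t)=\Phi(t)-\Phi(t/2)$ is Schwartz, with $\hat\varphi$ supported in $1\le|\xi|\le4$. Summing over $\lambda=2^{-i}/\varepsilon$, $i\ge0$, we have
$$\Phi(\tilde\psi/\varepsilon)=\Phi_0(Q/\varepsilon)+(\Phi-\Phi_0)(Q/\varepsilon)+\sum_\lambda\big[\varphi(\lambda\tilde\psi)-\varphi(\lambda Q)\big].\tag{4.5}$$

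Replace $\Phi_0$ in the first term by its interpolant on $\lfloor n_2/2\rfloor+1$ equally sp knots in $[-1,1]$. Since $|X(Q/\varepsilon)|\lesssim n_2$, this causes an error $O(\varepsilon^{1/2})$.

By Lemma 4.1, it remains to expand the other terms with $g_j\in\mathcal V$ and cost $O((n_2\varepsilon^{1/2})^{2/3})$. For the second term this follows from (4.1), because $\Phi-\Phi_0$ is Schwartz.

For the last term, let $\iota$ be a smooth odd $10$-periodic function with $\iota(t)=t$ on $[-4,4]$. Let $R^\sharp$ be $R$ with $\iota$ applied to each argument, and write
$$R^\sharp(z)^j=\sum_\theta c_{j,\theta}e^{i\theta\cdot z}.$$
The coefficients are real, since $R^\sharp$ is real and even. The functional $\sum|c_\theta|^{2/3}(1+|\theta|_1)$ is subadditive and submultiplicative on Fourier series. The decay of $a_\nu$ therefore gives
$$\sum_\theta|c_{j,\theta}|^{2/3}(1+|\theta|_1)\le C^j,\tag{4.6}$$
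independently of the number of variables.

On the support of $\hat\varphi$, homogeneity gives $\xi R(Z)=\xi^{-1}R^\sharp(\xi Z)$. Insert this in the Fourier integral for $\varphi(\lambda Q+\lambda h^2R(Z))$ and expand the exponential:
$$\varphi(\lambda\tilde\psi)-\varphi(\lambda Q)=\sum_{j\ge1}\frac{(\lambda h^2)^j}{j!}\sum_\theta c_{j,\theta}\,\varphi_j(\lambda Q+\theta\cdot Z),\qquad\hat\varphi_j=(i/\xi)^j\hat\varphi .$$
Each $\varphi_j$ is real, and each of its Schwartz seminorms grows at most polynomially in $j$.

Apply (4.1). Since $\lambda h^2\lesssim1$, the function $g=\lambda Q+\theta\cdot Z-l\in\mathcal V$ satisfies
$$1+|Xg|\lesssim(1+|\theta|_1)/h,\qquad\mu\{|g|\le1\}\lesssim(1+|\theta|_1+|l|)/\lambda .$$
The corresponding term has
$$u\lesssim h\lambda^{1/2}\,\frac{C^j}{j!}\,|c_{j,\theta}|\,(1+|\theta|_1)^{3/2}\langle l\rangle^{-N}.$$
By (4.6), the total cost is $O(\sum_\lambda(h\lambda^{1/2})^{2/3})=O((n_2\varepsilon^{1/2})^{2/3})$. This proves Lemma 3.1. ∎

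## 5. Proof of Lemma 3.2

### 5.1. One hidden layer

We construct a test function that annihilates every neuron and detects $\chi$ at frequency $k$. Its higher frequencies are controlled through $X$.

#### 5.1.1. Normalization

Affine changes of variables and the map $v\mapsto1-v$ preserve $\mathcal M(n)$. We may thus assume that $x^*=0$ and that, near $0$, $\chi=1$ exactly above a graph $x_d=\gamma(x')$. We may also assume that $\nabla\gamma(0)=0$, that $H=\nabla^2\gamma(0)$ is positive definite, and, after scaling $\beta$, that $\beta(0)=(e,0)$ with $|e|=1$.

Tangency gives $\beta_d=\nabla\gamma\cdot\beta'+O(|x_d-\gamma|)$. Substitute $(hx',h^2x_d)$ for $x$ and multiply the transformed field by $h$. As $h\to0$, this field converges to $(e,e^THx')$ uniformly on the ball $\bar B_4$.

Fix $h$ so small that $\bar B_4\subset\Omega$, the graph has positive definite Hessian there, and $\beta_d\ne0$ on the vertical chord of $\bar B_4$ through $a_0=(10^{-3}e,0)$. There are then a ball $U$ about $a_0$ and a cap $\mathcal C\subset\mathbb S=\mathbb S^{d-1}$ about $e_d$ such that
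$$p_a(x,\xi):=(\beta(x)\cdot\xi)^2+|(x-a)\wedge\xi|^2\gtrsim|\xi|^2\tag{5.1}$$
for $x\in B_4$, $a\in2U$, and $\pm\xi/|\xi|\in2\mathcal C$. The factor $2$ doubles the radius.

Let $y(\omega)\in\Gamma\cap B_4$ be the point with normal $\omega\in\mathcal C$. Shrink $U$ and $\mathcal C$ so that $|y(\omega)-a|\le2\cdot10^{-3}$ for $a\in U$. Fix $\eta\in C_c^\infty(B_3)$ equal to $1$ on $B_2$.

#### 5.1.2. Test functions

Let $k$ be a large integer and $8k\le\Lambda\le k^2$. Let $\mathcal P$ consist of the functions
$$G(\omega,\alpha)=\sum_{5k\le|j|\le\Lambda}P_j(\omega)e^{ij\alpha},\qquad\deg P_j\le3k,$$
on $\mathbb S\times(\mathbb R/2\pi\mathbb Z)$, which carries its invariant probability measure. Define $[G](\omega,b)=0$ for $|b|\ge1$ and
$$[G](\omega,\cos\alpha)=\sin^{2d+4}\alpha\,\big(G(\omega,\alpha)-G(\omega,-\alpha)\big),\qquad0\le\alpha\le\pi .$$
Each $b$-derivative uses at most two powers of $\sin\alpha$. Hence, for every $\omega$,
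$$\|[G](\omega,\cdot)\|_{H^i(\mathbb R)}\lesssim\Lambda^i\|G(\omega,\cdot)\|_2,\qquad i\le d+2.\tag{5.2}$$

With $\hat F$ denoting the Fourier transform in $b$, put
$$T_a(f,F)=\int_{\mathbb S}\int_{\mathbb R}|r|^{d-1}\hat f(r\omega)e^{ira\cdot\omega}\hat F(\omega,-r)\,dr\,d\omega,\qquad\langle w,G\rangle_a=T_a(\Delta(\eta w),[G]).$$
The integral converges absolutely for $f\in H^{-2}$ and $F\in L^2(\mathbb S;H^{d+2})$.

**Lemma 5.1.** *For $v\in\mathcal M(n)$ and $a\in U$, there are at most $4n$ points such that $\langle v,G\rangle_a=0$ for every $G\in\mathcal P$ vanishing at these points.*

*Proof.* We use the range and support theorems for the Radon transform [7, Chapter I]. Let $F$ be smooth and even on $\mathbb S\times\mathbb R$, and zero for $|b|>R$. Suppose that each moment $\int b^jF\,db$ is the restriction of a homogeneous polynomial of degree $j$. Then there is a smooth $\Xi$ supported in $\bar B_R$ with $F(\omega,b)=\int_{\omega\cdot x=b}\Xi$.

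The function $[G]$ is a sum of terms $P(\omega)\sin j\alpha$ with $j>3k+1$. Its moments of order at most $3k$ therefore vanish. For $F(\omega,b)=[G](\omega,b)+[G](-\omega,-b)$, a moment of order $j>3k$ has degree at most $3k$ and parity $(-1)^j$. So $F$ satisfies the moment conditions, as does its convolution in $b$ with an even mollifier.

Apply the theorem to the mollified function. By Parseval's formula, the mollified pairing equals $(2\pi)^d\int\Delta v(a+x)\Xi(x)\,dx$. The distribution $\Delta v$ is a linear combination of surface measures on hyperplanes $\omega_i\cdot(x-a)=b_i$. Removing the mollifier shows that $\langle v,G\rangle_a$ is a linear combination of the $n$ values $F(\omega_i,b_i)$. Each of these involves at most four values of $G$. ∎

Call $G\in\mathcal P$ *localized* if $|G|\lesssim1$ everywhere and $|G|\lesssim k^{-2d-4}$ for $\omega\notin\mathcal C$.

**Lemma 5.2.** *If $\|w\|_\beta<\infty$, there is $K_w\ge0$ such that all localized $G$ satisfy*
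$$|\langle w,G\rangle_a|\lesssim K_w(a)\|G\|_2+\|w\|,\qquad\int_UK_w\,da\lesssim k^{(d-1)/2}\big(k^2\|w\|+\Lambda\|Xw\|\big).$$
*For $w=\chi$, one can arrange that $\int_UK_\chi\,da\lesssim k^{(d+2)/2}$.*

*Proof.* Let $\Pi$ be the projection of $L^2(\mathbb S)$ onto polynomials of degree at most $3k$, and set
$$N_a(f)^2=\int_{\mathbb R}|r|^{2d-2}\big\|\Pi\big(\hat f(r\omega)e^{ira\cdot\omega}\big)\big\|_{L^2(\mathbb S)}^2dr .$$
If $F$ has degree at most $3k$ in $\omega$, then $|T_a(f,F)|\lesssim N_a(f)\|F\|_2$.

The Agmon–Hörmander estimate [8, Theorem 7.1.26] states that
$$\int_{|a|\le1}\Big|\int_{\mathbb S}g(\omega)e^{ira\cdot\omega}d\omega\Big|^2da\lesssim|r|^{1-d}\|g\|_{L^2(\mathbb S)}^2 .$$
Apply it to $g=\hat f(r\,\cdot)\bar Y$, and sum over an orthonormal basis $Y$ of the range of $\Pi$. Since $\sum|Y|^2\asymp k^{d-1}$,
$$\int_UN_a(f)\,da\lesssim k^{(d-1)/2}\|f\|_{L^2(\mathbb R^d)}.\tag{5.3}$$
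This extends to a family $f_a$ that is smooth in $a\in2U$, with $\|f\|$ repl by $\sup_{a,|\nu|\le d+1}\|\partial_a^\nu f_a\|$. Indeed, cut off in $a$, expand in a Fourier series, and use that $N_a$ is a seminorm.

Choose a smooth even cutoff $\zeta(\xi)$ supported in the cone over $\pm2\mathcal C$ and away from $0$. For $|\xi|\ge1$, let it be homogeneous of degree zero and equal to $1$ over $\pm\mathcal C$. Choose $\eta_1\in C_c^\infty(B_4)$ equal to $1$ on $B_3$.

By (5.1), $\eta_1\zeta|\xi|^2/p_a$ is the symbol of a pseudodifferential operator $E_a$ of order zero, depending smoothly on $a$. Let $\Delta_a$ be the angular Laplacian about $a$, whose principal symbol is $-|(x-a)\wedge\xi|^2$. The composition formula [8, §18.1] gives
$$\zeta(D)\Delta(\eta w)=(\Delta_a+X^2)E_a(\eta w)+R_aw,$$
with $R_a$ of order one. Also $X^2E_a=XE_aX+X[X,E_a]$, and both $XE_a$ and $X[X,E_a]$ have order one.

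Operators of order $j$ map $L^2$ boundedly into $H^{-j}$. Therefore
$$\zeta(D)\Delta(\eta w)=\Delta_af_a+\langle D\rangle f_a',\qquad\|f_a\|_2\lesssim\|w\|,\quad\|f_a'\|_2\lesssim\|w\|_\beta,$$
and the same bounds hold for the $a$-derivatives.

In $T_a$, the operators $\Delta_a$ and $\langle D\rangle$ transfer to $[G]$ as $\Delta_{\mathbb S}$ and $\langle D_b\rangle$. They contribute factors $O(k^2)$ and $O(\Lambda)$, respectively. The term $(1-\zeta(D))\Delta(\eta w)$ involves only $|r|\le1$ or $\omega\notin\mathcal C$, so it contributes $O(\|w\|)$ by (5.2) and localization. Take $K_w=k^2N_a(f_a)+\Lambda N_a(f_a')$, and use (5.3) and $\Lambda\le k^2$.

For $\chi$, apply this result to $\chi-\chi_k$, whose graph norm is $O(k^{-1/2})$. Apply (5.3) directly to $\Delta(\eta\chi_k)$, whose $L^2$ norm is $O(k^{3/2})$. ∎

**Lemma 5.3.** *For each $a\in U$ there is a localized $\phi_a$, of degree at most $k$ in $\omega$ and with $\alpha$-frequencies in $[6k,7k]$, such that*
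$$\|\phi_a\|_2\lesssim k^{-1/2},\qquad|\langle\chi,\phi_a\rangle_a|\gtrsim k^{(d+1)/2}.$$

*Proof.* Put $b_a(\omega)=\omega\cdot(y(\omega)-a)$ and $\alpha_a=\arccos b_a$. The spherical gradient of $b_a$ is the tangential part of $y-a$, so $|\nabla\alpha_a|\le3\cdot10^{-3}$. Fix nonzero, nonnegative functions $\rho\in C_c^\infty(\mathcal C)$ and $g\in C_c^\infty(6,7)$.

For $0\le j\le7k$, extend $\rho e^{-ij\alpha_a}$ homogeneously and cut it off to a thin shell about $\mathbb S$. Integration by parts shows that its Fourier transform is $O(|\xi|^{-N})$ for $|\xi|\ge k/10$. For $|\xi|\le k/10$, the Taylor polynomial of degree $k$ approximates $e^{i\xi\cdot\omega}$ within $3^{-k}$. Hence $\rho e^{-ij\alpha_a}=P_j+O(k^{-N})$ on $\mathbb S$, with $\deg P_j\le k$.

Set $\phi_a=k^{-1}\sum_jg(j/k)P_j(\omega)e^{ij\alpha}$ and $\check g(t)=\int g(\xi)e^{it\xi}d\xi$. For $|\alpha|\le\pi$, Poisson summation gives
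$$\phi_a=\rho(\omega)\,\check g\big(k(\alpha-\alpha_a)\big)+O(k^{-N}),$$
and this formula may be differentiated in $\alpha$. It proves localization and the $L^2$ bound.

Write $s=\sin\alpha_a$. As $k\to\infty$, the function $t\mapsto[\phi_a](\omega,b_a+t/k)$ converges to $\rho s^{2d+4}\check g(-t/s)$ in $W^{d+2,1}(\mathbb R)$, uniformly in $a$ and $\omega\in\mathcal C$. Thus
$$\widehat{[\phi_a]}(\omega,-r)=k^{-1}e^{irb_a}\Big(2\pi\rho s^{2d+5}g(sr/k)+o(1)\langle r/k\rangle^{-d-2}\Big).$$
Integration by parts in $x_d$ and stationary phase [8, §7.7] give, for $\omega\in\mathcal C$ and $r\to+\infty$,
$$\widehat{\eta\chi}(r\omega)=c_d\,\mathcal K(\omega)^{-1/2}r^{-(d+1)/2}e^{-ir\omega\cdot y(\omega)}\big(1+O(1/r)\big).$$
Here $c_d\ne0$ is a complex constant and $\mathcal K>0$ is the Gaussian curvature. The values for negative $r$ follow by conjugation.

Insert both formulas in $T_a$. The oscillating factors cancel, and the leading term has modulus $\asymp k^{(d+1)/2}$. The remainders, including the directions outside $\mathcal C$, contribute $o(k^{(d+1)/2})$. ∎

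*Proof of Lemma 3.2 for $\mathcal M(n)$.* Let $w=v-\chi$. Let $\tau>0$ be a small constant, chosen below, and put
$$M=\lceil\tau^{-2}nk^{1-d}\rceil,\qquad\Lambda=30kM .$$
If $k\ge A_0n^{1/d}$ with $A_0=A_0(\tau)$ large, then $\Lambda\le k^2$. Choose $a\in U$ at which $K_w$ and $K_\chi$ are at most three times their averages.

Let $\mathcal E$ be spanned by the functions
$$P(\omega)e^{i(j+20kl)\alpha},\qquad\deg P\le k,\quad0\le j\le k,\quad0\le l<M .$$
Then $\dim\mathcal E\asymp Mk^d$. Let $(f_i)$ be an orthonormal basis of the subspace vanishing at the points of Lemma 5.1, and put
$$W=\frac1{\dim\mathcal E}\sum_i|f_i|^2 .$$
Since $\mathcal E$ is invariant under rotations of both factors, the same sum over an orthonormal basis of all of $\mathcal E$ is identically $1$. Hence $0\le W\le1$ and
$$\|1-W\|_2^2\le\int(1-W)\le\frac{4n}{\dim\mathcal E}\lesssim\frac{\tau^2}{k}.$$

The product $\phi_aW$ has degree at most $3k$ in $\omega$. Its $\alpha$-frequencies lie in $20k\mathbb Z+[5k,8k]$ and have modulus at most $\Lambda$. So $\phi_aW$ and $\phi_a(1-W)$ are localized members of $\mathcal P$. By Lemma 5.2,
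$$|\langle\chi,\phi_a(1-W)\rangle_a|\lesssim\tau k^{(d+1)/2}+1 .$$
For small $\tau$ and large $A_0$, Lemmas 5.3, 5.1, and 5.2 now give, in this order,
$$k^{(d+1)/2}\lesssim|\langle\chi,\phi_aW\rangle_a|=|\langle w,\phi_aW\rangle_a|\lesssim k^{(d-2)/2}\big(k^2\|w\|+\Lambda\|Xw\|\big).$$
That is,
$$1\lesssim k^{1/2}\|w\|+k^{-1/2}(1+nk^{1-d})\|Xw\|.$$
For $k=\lceil An^{1/d}\rceil$ with $A\ge A_0$, it follows that
$$n^{-1/(2d)}\lesssim A^{1/2}\|w\|+A^{-1/2}\|Xw\|.$$
Since $v$ is continuous, $\|w\|>0$. The choice $A=A_0\|w\|_\beta/\|w\|$ yields $\|w\|\|w\|_\beta\gtrsim n^{-1/d}$. ∎

### 5.2. Two hidden layers

Let $v\in\mathcal M(n_1,n_2)$ and $w=v-\chi$. Put $\varrho=\|w\|\|w\|_\beta>0$ and $\varepsilon=A\varrho$, where $A$ is a large constant. We suppose that $\varepsilon n_1n_2\le c_1$ and derive a contradiction for a sufficiently small constant $c_1$.

Near $x^*$, choose coordinates $x(t,p,s)$ on a small box $[-r,r]\times[-r,r]^{d-2}\times[-r,r]$ such that
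$$x(0)=x^*,\qquad\partial_tx=\beta(x),\qquad\psi(x)=s .$$
For $d=2$, the variable $p$ is absent. By (A2), the vector $\kappa=\partial_t^2x(0)$ is transversal to $\Gamma$.

Let $2c_0>0$ be the length of the projection of the unit normal at $x^*$ onto $\operatorname{span}\{\beta(x^*),\kappa\}$. Call a nonconstant affine function *regular* if the projection of its normalized gradient onto this plane has length at least $c_0$. Otherwise call it *steep*. There are no steep functions when $d=2$.

For small $r$, functions with $|\nabla\ell|=1$ have the following properties.

- If $\ell$ is regular, then either $|\partial_t(\ell\circ x)|\gtrsim1$ throughout the box or $|\partial_t^2(\ell\circ x)|\gtrsim1$ throughout the box.
- If $\ell$ is steep, then its gradient has a component $\gtrsim1$ tangent to $\Gamma$. In particular, one fixed partial derivative of $\ell(x(t,p,0))$ has modulus $\gtrsim1$ throughout.

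#### 5.2.1. Level curves close to characteristics

For at least half of the values of $p$,
$$\iint(w^2+|w||w_t|)\,dt\,ds\lesssim\varrho .$$
For these $p$, we have $\int\sup_tw^2\,ds\lesssim\varrho$. If $A$ is large, there are thus $-\varepsilon<s_-<0<s_+<\varepsilon$ such that $v<1/4$ along $s=s_-$ and $v>3/4$ along $s=s_+$.

Let $J(\tau,p,s)$ count the values of $t$ with $v=\tau$. Banach's indicatrix formula gives
$$\int_{1/4}^{3/4}\!\!\int J\,ds\,d\tau=\iint_{\{1/4<v<3/4\}}|v_t|\,dt\,ds\le4\iint|w||w_t|\,dt\,ds\lesssim\varrho .$$
Fix $\tau\in(1/4,3/4)$, different from all constant $\ell_\pi$, such that at least a quarter of all $p$ are *good*. This means that $s_\pm$ exist, that $\int J\,ds\lesssim\varrho$, and that $\{v=\tau\}$ has finite length in the $(t,s)$-plane. Such a $\tau$ exists by Fubini's theorem and the coarea formula.

For good $p$, the level set separates $s=s_-$ from $s=s_+$. It therefore contains a continuum joining $t=-r$ to $t=r$. A continuum of finite length is arcwise connected [6, Lemma 3.12], so it contains an arc joining these sides. The variation of $s$ along this arc is at most $\int J\,ds\lesssim\varrho$.

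Let $s(t)$ be the height at which the arc first reaches the abscissa $t$. Then
$$v(x(t,p,s(t)))=\tau,\qquad|s(t)|\le\varepsilon,\qquad\operatorname{Var}s\lesssim\varrho .$$
By the weak maximal inequality, for large $A$ the function $s$ is $\varepsilon$-Lipschitz on a set $T_p$ of measure at least $r$.

**Lemma 5.4.** *Let $\ell$ be regular. After removal of an interval of length $O(\varepsilon)$ and two points, $[-r,r]$ splits into at most four intervals $I$ such that $\ell(x(t,p,s(t)))$ has a constant nonzero sign on each $I\cap T_p$.*

*Proof.* Normalize $|\nabla\ell|=1$. On $T_p$, the function differs from $f(t)=\ell(x(t,p,0))$ by a $C\varepsilon$-Lipschitz function. By regularity, $\{|f'|\le2C\varepsilon\}$ is empty or an interval of length $O(\varepsilon)$. On either side of it, the function is strictly monotone on $T_p$. ∎

#### 5.2.2. The case $d=2$

Apply Lemma 5.4 to each nonconstant first-layer function $\ell_i$. This gives $O(n_1)$ intervals on which the first-layer pattern along the curve is constant for $t\in T_p$. On each interval, the second-layer inputs $g_j$ agree along the curve with affine functions. Apply Lemma 5.4 to those that are nonconstant.

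After removing total length $O(n_1n_2\varepsilon)$, we have $O(n_1n_2)$ intervals $I$, each with a constant pattern $\pi$ on $I\cap T_p$. The function $\ell_\pi-\tau$ vanishes along the curve on $I\cap T_p$. If this set is nonempty, then $\ell_\pi$ is nonconstant by the choice of $\tau$, and hence regular. Lemma 5.4 gives $|I\cap T_p|\lesssim\varepsilon$.

Thus $r\le|T_p|\lesssim n_1n_2\varepsilon\le c_1$, a contradiction.

#### 5.2.3. The case $d\ge3$

We first discard the places where steep functions matter. Partition the $(t,p)$-box into cubes $q$ of side $h\asymp c_2/n_1$, where $c_2$ is a small constant, and put $h'=c_2h/n_2$. Taking $c_1$ small compared with $c_2^2$ makes $\varepsilon/h'$ small. Each set $x(q\times[-\varepsilon,\varepsilon])$ lies in a ball $B_q$ of radius $O(h)$. We discard three sets of pairs $(t,p)$.

**(i)** Discard $q$ if $B_q$ meets a first-layer breaking hyperplane.

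A slab $\{|\ell|\lesssim h\}$, with $|\nabla\ell|=1$, meets $\Gamma$ near $x^*$ in area $O(h)$. To see this, put $f=\ell(x',\gamma(x'))$ in graph coordinates on a small ball. Either one partial derivative of $f$ has modulus $\gtrsim1$, in which case the claim is clear, or, after a change of sign, $\nabla^2f\gtrsim I$. In the latter case, use polar coordinates about the minimum of $f$ on the closed ball. Then $\partial_\rho f\gtrsim\rho\gtrsim\rho^{d-2}$, and the claim follows by integration.

The discarded measure is therefore $O(n_1h)=O(c_2)$. In each remaining ball, all the $g_j$ are affine.

**(ii)** In each remaining cube, and for each $g_j$ that is steep there, discard the points with
$$|g_j(x(t,p,0))|\le h'|\nabla g_j|.$$
Their relative measure is $O(n_2h'/h)=O(c_2)$.

**(iii)** Discard $(t,p)$ if, for some $|s|\le\varepsilon$, the point $x(t,p,s)$ has $v=\tau$ and a pattern $\pi$ with $\ell_\pi$ steep.

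Within $B_q$, these points lie in a slab of thickness $O(\varepsilon+h^2)$ about a tangent plane of $\Gamma$. Each steep facet of $\{v=\tau\}$ is uniformly transversal to one of $d-1$ orthogonal directions in that plane. A line meets at most $n_2+1$ patterns in $B_q$, so it crosses at most $n_2+1$ facets transversally.

The total area of these facets in the slab is thus $O(n_2h^{d-2}(\varepsilon+h^2))$. Since $n_2\le n_1$, their projection has relative measure
$$O(n_2\varepsilon/h+n_2h)=O(c_1/c_2+c_2).$$

Fix $c_2$ small, and then $c_1$. Some good $p$ retains a set $T\subset T_p$ of measure at least $r/2$.

Split the $t$-axis at the faces of the cubes, and further into intervals of length a small constant times $h'$. This gives $O(n_1n_2)$ intervals. By (ii), every steep $g_j$ has constant sign along the curve on the part of $T$ in each interval.

In each of the $O(n_1)$ remaining cubes along this axis, apply Lemma 5.4 to the regular $g_j$. This adds $O(n_1n_2)$ intervals and removes length $O(n_1n_2\varepsilon)$.

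For each resulting interval $I$ meeting $T$, the pattern $\pi$ is constant on $I\cap T$. The function $\ell_\pi$ is regular, by (iii) and the choice of $\tau$. As before, $|I\cap T|\lesssim\varepsilon$. Hence $r/2\lesssim n_1n_2\varepsilon\le c_1$, with a constant independent of $c_1$. This contradiction completes the proof of Lemma 3.2. ∎

## 6. Examples

This section checks the assumptions for two standard transport problems and shows why curvature is needed.

### 6.1. Circular and spherical interfaces

Let
$$\psi=|x|^2-0.7^2,\qquad\beta=(-x_2,x_1,0,\dots,0).$$
For $d=3$, this is the spherical interface of [3], carried by a rotation. Assumptions (A1) and (A2) hold.

The inflow boundary lies in the faces $x_2=0$ and $x_1=1$, and every point is reached from it in time at most $\pi/2$. The sphere meets the first face orthogonally and misses the second, so Theorem 3.4 applies.

With one hidden layer, the LSNN error has order $n^{-1/4}$ for the circle and $n^{-1/6}$ for the sphere. With the architecture $d$–$n$–$n$–$1$, it has order $n^{-1}$ for both. Every $d$–$n$–$1$–$1$ NN function, including (1.1) with any choice of hyperplanes and $\varepsilon$, has graph-norm error $\gtrsim n^{-1/2}$.

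### 6.2. A rotating disc in space-time

Let $d=3$, regard $x_3$ as time, and put $c(t)=(\tfrac12,\tfrac12)+\tfrac14(\cos t,\sin t)$. Take
$$\psi=|x'-c(x_3)|^2-\tfrac1{64},\qquad\beta=(\tfrac12-x_2,\ x_1-\tfrac12,\ 1).$$
The characteristics are helices, and $X\psi=0$.

Consider the point of the disc farthest from the axis. For a tangent vector with azimuthal component $u$ and time component $\tau$, the Hessian form of $\psi$ equals $2(u-\tau/4)^2+\tau^2/16$. This is positive definite, so (A2) holds.

Travel times are at most $1$, and $\Gamma$ meets $\partial\Omega$ transversally. The LSNN errors have exact orders $n^{-1/6}$ in $\mathcal M(n)$ and $(n_1n_2)^{-1/2}$ in $\mathcal M(n_1,n_2)$, for $n_1\ge n_2\ge2$.

### 6.3. A flat interface

If $\psi$ is affine, then $v=\sigma(\psi/\varepsilon)-\sigma(\psi/\varepsilon-1)$ satisfies $Xv=0$ and $\|v-\chi\|_\beta\lesssim\varepsilon^{1/2}$, as in [1]. The infimum over $\mathcal M(2)$ is zero. Thus the lower bounds in Theorem 3.3 cannot hold without a curvature assumption.

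## References

[1] Z. Cai, J. Chen, and M. Liu, *Least-squares ReLU neural network (LSNN) method for linear advection-reaction equation*, J. Comput. Phys., 443 (2021), 110514.

[2] Z. Cai, J. Choi, and M. Liu, *Least-squares neural network (LSNN) method for linear advection-reaction equation: Discontinuity interface*, SIAM J. Sci. Comput., 46 (2024).

[3] Z. Cai, J. Choi, and M. Liu, *ReLU neural network approximation to piecewise constant functions*, arXiv:2410.16506, 2024.

[4] E. J. Candès, *Ridgelets: Estimating with ridge functions*, Ann. Statist., 31 (2003), pp. 1561–1599.

[5] J. Cao, B. Li, and H. Li, *A neural network method for scalar conservation laws with convergence rates for shock waves*, arXiv:2604.27458, 2026.

[6] K. J. Falconer, *The Geometry of Fractal Sets*, Cambridge University Press, 1985.

[7] S. Helgason, *The Radon Transform*, 2nd ed., Birkhäuser, 1999.

[8] L. Hörmander, *The Analysis of Linear Partial Differential Operators*, vols. I and III, Springer, 1983 and 1985.

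[9] Y. Makovoz, *Random approximants and neural networks*, J. Approx. Theory, 85 (1996), pp. 98–109.

[10] K. I. Oskolkov, *Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas*, Proc. Steklov Inst. Math., 219 (1997), pp. 265–280.

[11] P. Petersen and F. Voigtlaender, *Optimal approximation of piecewise smooth functions using deep ReLU neural networks*, Neural Networks, 108 (2018), pp. 296–330.

[12] P. P. Petrushev, *Approximation by ridge functions and neural networks*, SIAM J. Math. Anal., 30 (1998), pp. 155–189.

[13] I. Safran and O. Shamir, *Depth-width tradeoffs in approximating natural functions with neural networks*, in Proc. ICML, 2017.

[14] A. Seeger, C. D. Sogge, and E. M. Stein, *Regularity properties of Fourier integral operators*, Ann. of Math., 134 (1991), pp. 231–251.

[15] M. Telgarsky, *Benefits of depth in neural networks*, in Proc. COLT, 2016.

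[16] D. Yarotsky, *Error bounds for approximations with deep ReLU networks*, Neural Networks, 94 (2017), pp. 103–114.

[17] S. Zhang, *FOSLS-deRhaNN: native de Rham neural classes for H(div) and H(curl) with applications to first-order system least-squares neural network methods for partial differential equations*, arXiv:2610.08016, 2026.
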